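# The Supporting Radius of a Convex Compact Set and a Sharp Integral Form of Blaschke's Rolling Theorem

Claude

*Autonomous unpublished manuscript*

For a convex compact set in $\mathbb R^n$, $n\ge2$, let $R(p)$ be the least radius for which the supporting condition holds in the direction $p$, and let $r_1,\dots,r_{n-1}$ be the principal radii of curvature. We prove that if the first area measure of the set is absolutely continuous, then
$$\|R\|_q\le\frac{q}{q-1}\,\|r_1+\dots+r_{n-1}\|_q,\qquad 1<q<\infty,$$
where the norms are taken over the unit sphere. The constant is the best possible for every $n$ and $q$. For an arbitrary convex compact set, the level sets of $R$ determine the singular part of the first area measure, and $R$ is integrable exactly when this measure has a density of class $L\log L$. Metric projections and reachable sets serve as examples.

**Keywords:** Supporting condition, strongly convex hull, rolling theorem, area measure, maximal inequality.

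**2020 Mathematics Subject Classification:** Primary: 52A20, 52A40; secondary: 42B25, 49J52.

## 1. Introduction and notation

Let $n\ge2$. We write $(p,x)$ for the inner product in $\mathbb R^n$, $\mathcal B_r(x)$ for a closed ball, $\mathcal S$ for the unit sphere and $\mu$ for the rotation invariant probability measure on $\mathcal S$. The norm of $L^q(\mu)$ is $\|\cdot\|_q$.

Throughout, $\mathcal M\subset\mathbb R^n$ is a convex compact set with more than one point; its interior may be empty. Its Chebyshev radius is $R_0$ and its supporting function is $s(p,\mathcal M)=\max_{x\in\mathcal M}(p,x)$. The maximizers form the subdifferential $\partial s(p,\mathcal M)$. A unique maximizer is denoted by $\mathcal M(p)$.

A nonempty intersection of closed balls of radius $\lambda$ is called *$\lambda$-strongly convex*.

**Proposition 1.1.** ([11]) *If a compact set $\mathcal D$ is $\lambda$-strongly convex, then $\mathcal D\subset\mathcal B_\lambda(\mathcal D(p)-\lambda p)$ and $\|\mathcal D(p)-\mathcal D(u)\|\le\lambda\|p-u\|$ for all $p,u\in\mathcal S$.*

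Balashov [3] and Balashov and Biglov [4, 5] imposed this inclusion in one direction only.

**Definition 1.2.** The *supporting condition* $\mathcal M\in sc(p,\lambda)$ means that $\mathcal M\subset\mathcal B_\lambda(x-\lambda p)$ for some $x\in\mathcal M$. The *supporting radius* and its level sets are
$$R(p)=\inf\{\lambda>0:\mathcal M\in sc(p,\lambda)\}\in[R_0,\infty],\qquad \mathcal F_\lambda=\{p\in\mathcal S:R(p)>\lambda\}.$$

The point $x$ in the definition is necessarily $\mathcal M(p)$, and the condition is equivalent to
$$\|\mathcal M(p)-z\|^2\le2\lambda\,(p,\mathcal M(p)-z)\quad\text{for all }z\in\mathcal M.\tag{1}$$
By compactness, a finite infimum is attained, and $R(p)$ is lower semicontinuous in $p$ and $\mathcal M$ jointly.

The number $R(p)$ governs the local Lipschitz constants of nearest and farthest points and the convergence rates of the algorithms in [3, 4, 5]. The following estimate of its size is known.

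**Proposition 1.3.** ([4]) *If $\lambda>R_0$, then $\mu(\mathcal F_\lambda)\le1-(1-R_0/\lambda)^{n-1}$. In particular, $R$ is finite almost everywhere.*

Analogous results for inscribed balls are due to McMullen [13] and Schütt and Werner [18]; see [2] for related approximation theorems. The bound in Proposition 1.3 has order $1/\lambda$ for every set, so it controls only the moments of $R$ of order less than one.

By Alexandrov's theorem, $s(\cdot,\mathcal M)$ is twice differentiable at almost every $p\in\mathcal S$. The eigenvalues $r_1(p),\dots,r_{n-1}(p)$ of its Hessian on $p^\perp$ are the *principal radii of curvature*. Put $\rho=\sum r_i$ and $r_{\max}=\max r_i$. Comparison with the supporting ball gives
$$\frac{\rho}{n-1}\le r_{\max}\le R.\tag{2}$$
No reverse inequality holds pointwise, since $R(p)$ depends on distant parts of the set. However, Blaschke's rolling theorem ([7], [17, Section 3.2]) says that $\sup R=\sup r_{\max}$ when the supporting function is of class $C^2$ on $\mathcal S$. We ask: *to what extent do the radii of curvature control the supporting radius in the mean?*

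For a polytope $\rho=0$ almost everywhere, so singular curvature must be taken into account. The *area measures* $S_j(\mathcal M,\cdot)$ are defined by the local Steiner formula
$$\operatorname{vol}\{x+tu:\ u\in E,\ x\in\partial s(u,\mathcal M),\ 0<t\le\varepsilon\}=\frac1n\sum_{j=0}^{n-1}\binom nj\varepsilon^{n-j}S_j(\mathcal M,E)$$
for Borel sets $E\subset\mathcal S$. We normalize them as
$$\sigma_j(\mathcal M,\cdot)=\binom{n-1}{j}\frac{S_j(\mathcal M,\cdot)}{\mathcal H^{n-1}(\mathcal S)},\qquad \sigma=\sigma_1(\mathcal M,\cdot).$$

**Proposition 1.4.** ([17, Chapters 4, 5 and 8], [12])

1. *The measures $\sigma_j$ depend weakly continuously on the set, and their total masses are monotone under inclusion.*
2. *The density of the absolutely continuous part of $\sigma_j$ with respect to $\mu$ is the $j$-th elementary symmetric function of the principal radii. For a strongly convex set there is no singular part.*
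3. *In the sense of distributions, $\sigma=(\Delta_{\mathcal S}+n-1)s(\cdot,\mathcal M)$. In particular, $\sigma(\mathcal S)=(n-1)\int s(u,\mathcal M)\,d\mu$.*
4. *If $\partial s(u,\mathcal M)=\partial s(u,\mathcal N)$ for all $u$ in a Borel set $E$, then $\sigma_j(\mathcal M,E)=\sigma_j(\mathcal N,E)$.*

Thus $\sigma=\rho\mu+\sigma^s$, where $\sigma^s$ is singular. Our main result, Theorem 3.1, is that
$$\|R\|_q\le\frac q{q-1}\|\rho\|_q\qquad\text{if }\sigma^s=0\text{ and }1<q<\infty,\tag{3}$$
and that the constant is optimal in every dimension. For $n\ge3$ it follows from the inequality
$$\lambda\,\mu(\mathcal F_\lambda)\le\sigma(\mathcal F_\lambda),\qquad\lambda>0,\tag{4}$$
which holds for every convex compact set (Theorem 2.4). It is essential that the same set $\mathcal F_\lambda$ appears on both sides. In the plane (4) is false, and (3) needs a different proof. We also show that $\lambda\mu|_{\mathcal F_\lambda}\to\sigma^s$ as $\lambda\to\infty$ (Theorem 2.5), and we describe all sets with $R\in L^q$ for $1\le q<\infty$ (Theorem 3.2).

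These statements have models in the theory of maximal functions. Inequality (4) has the form of F. Riesz's rising sun inequality [16], and the passage from (4) to (3) is the classical one, as in Doob's inequality [10]. Our planar argument is modelled on Burkholder's method of special functions [8]. Theorem 2.5 is analogous to Poltoratski's theorem on Cauchy integrals [15], and Theorem 3.2 to Stein's $L\log L$ theorem [19].

The connection between touching paraboloids and integrability of second derivatives is familiar from elliptic theory [9], and the Hardy–Littlewood theorem gives (3) with a larger constant (see Proposition 3.3). The exact constant comes from the geometry of intersections of balls. To our knowledge, neither (3) nor (4) has appeared before.

## 2. The strongly convex hull and the level sets

Fix $\lambda>R_0$ and put
$$\mathcal C=\bigcap_{x\in\mathcal M}\mathcal B_\lambda(x),\qquad\mathcal D=\mathcal D_\lambda=\bigcap_{y\in\mathcal C}\mathcal B_\lambda(y).$$
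The set $\mathcal C$ consists of the centers of all balls of radius $\lambda$ containing $\mathcal M$, and $\mathcal D$ is the *strongly convex hull* of $\mathcal M$. For $u\in\mathcal S$ and $y\in\mathcal C$ define
$$y(u)=\mathcal D(u)-\lambda u,\qquad T(y)=\{v\in\mathcal S:y+\lambda v\in\mathcal M\}.$$
The duality between $\mathcal C$ and $\mathcal D$ is well known [1, 14]. We prove the facts we need.

**Lemma 2.1.** *Let $u\in\mathcal S$ and $y\in\mathcal C$.*

(a) *The point $y(u)$ is the unique minimizer of $(u,\cdot)$ on $\mathcal C$, and $s(u,\mathcal D)+s(u,-\mathcal C)=\lambda$.*

(b) *The set $T(y)$ lies in an open hemisphere, and $y(u)=y$ if and only if $u$ belongs to the convex cone generated by $T(y)$.*

(c) *The conditions $R(u)\le\lambda$, $s(u,\mathcal M)=s(u,\mathcal D)$ and $u\in T(y(u))$ are equivalent. The measures $\sigma$ and $\sigma_1(\mathcal D,\cdot)$ coincide on $\mathcal S\setminus\mathcal F_\lambda$.*

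(d) *If $u\in\mathcal F_\lambda$, then $T(y(u))$ has more than one point. Whenever $T(y(u))$ has more than one point, $R(u)\ge\lambda$ and the largest principal radius of $\mathcal D$ at $u$, if defined, equals $\lambda$.*

**Proof.** (a) By Proposition 1.1, $y(u)\in\mathcal C$. Every $y'\in\mathcal C$ satisfies $(u,y')+\lambda\ge s(u,\mathcal D)=(u,y(u))+\lambda$. The minimizer is unique because $\mathcal C$ is strictly convex.

(b) Let $c$ be the Chebyshev center of $\mathcal M$. For $v\in T(y)$ we have
$$(v,c-y)=\lambda-(v,y+\lambda v-c)\ge\lambda-R_0>0.$$
So the compact set $T(y)$ lies in an open hemisphere, and the cone it generates is closed.

For $v\in T(y)$ and $y'\in\mathcal C$, the inequality $\|y+\lambda v-y'\|\le\lambda$ gives $(v,y)\le(v,y')$. Hence $y(u)=y$ for every unit vector $u$ in the cone.

If $u$ is outside the cone, there is a vector $h$ with $(u,h)<0\le(v,h)$ for all $v\in T(y)$. Adding a small multiple of $c-y$ to $h$ makes all these inequalities strict. By compactness $y+th\in\mathcal C$ for small $t>0$, so $y\ne y(u)$.

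(c) If $R(u)\le\lambda$, then $\mathcal M(u)-\lambda u\in\mathcal C$, and therefore $s(u,\mathcal D)=s(u,\mathcal M)$. This equality implies $\partial s(u,\mathcal M)=\{\mathcal D(u)\}$, so $u\in T(y(u))$. The last inclusion gives $\mathcal M\in sc(u,\lambda)$. The statement about measures follows from Proposition 1.4(4).

(d) The first assertion follows from (b) and (c). Suppose that $T(y(u))$ has more than one point, and take $v\ne u$ in it. If $u\notin\mathcal F_\lambda$, then $\mathcal M(u)=y(u)+\lambda u$, and (1) is an equality for $z=y(u)+\lambda v$. Hence $R(u)\ge\lambda$ in all cases.

By (b), $\mathcal D(u')=y(u)+\lambda u'$ for all $u'$ on the arc from $u$ to $v$. Differentiation along this arc shows that $\lambda$ is a principal radius of $\mathcal D$. By Proposition 1.1, no principal radius exceeds $\lambda$. □

Comparing total masses and using (c), we obtain
$$\sigma(\mathcal F_\lambda)=\sigma_1(\mathcal D,\mathcal F_\lambda)-(n-1)\int\big(s(u,\mathcal D)-s(u,\mathcal M)\big)\,d\mu.\tag{5}$$
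The largest radius of $\mathcal D$ contributes exactly $\lambda\mu(\mathcal F_\lambda)$ to the right-hand side. To prove (4), we must show that the other $n-2$ radii compensate for the negative term. This turns out to hold separately on the fibers of the map $y(\cdot)$.

For $\lambda=1$, denote the principal radii of $\mathcal D$ by $d_1,\dots,d_{n-1}$ and put
$$\Psi=(n-1)\big(s(\cdot,\mathcal M)-s(\cdot,\mathcal D)\big)+\sum_id_i-1+\prod_i(1-d_i).$$

**Lemma 2.2.** *Let $n\ge3$, $\lambda=1>R_0$, and let $\mathcal M$ be the convex hull of a finite set $\mathcal X$. Assume that no subset $J\subset\mathcal X$ lies on a sphere of radius $1$ with center in $\operatorname{aff}J$. Then for every continuous function $\chi\ge0$ on $\mathbb R^n$*
$$\int\chi(y(u))\,\Psi(u)\,d\mu(u)\ge0.\tag{6}$$

**Proof.** For a nonempty set $J\subset\mathcal X$ put
$$Y_J=\{y\in\mathcal C:\ y+T(y)=J\},\qquad\mathcal S_J=\{u\in\mathcal S:\ y(u)\in Y_J\}.$$
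The points of $y+T(y)$ are extreme points of $\mathcal M$, so the Borel sets $\mathcal S_J$ partition $\mathcal S$. We show that the integral over each of them is nonnegative. We use the fact that Lipschitz maps which agree on a set have equal derivatives almost everywhere on that set.

If $J=\{x\}$, then $\mathcal D(u)=\mathcal M(u)=x$ on $\mathcal S_J$. Hence all $d_i$ vanish and $\Psi=0$ almost everywhere on $\mathcal S_J$.

Now let $J$ have at least two points and let $Y_J\neq\emptyset$. By Lemma 2.1(d), $\prod(1-d_i)=0$ almost everywhere on $\mathcal S_J$.

*Step 1: coordinates on $\mathcal S_J$.* Let $V$ be the linear subspace parallel to $\operatorname{aff}J$ and let $j=\dim V\ge1$. Every point of $Y_J$ projects onto the unique point $o\in\operatorname{aff}J$ equidistant from the points of $J$. All points of $Y_J$ are at the same distance $h$ from $o$, and $h>0$ by assumption. Thus $m=n-1-j\ge0$ and
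$$Y_J=\{o-he:\ e\in\mathcal E\},$$
where $\mathcal E$ is a Borel subset of the $m$-dimensional unit sphere of $V^\perp$.

In $V\times\mathbb R$ consider the unit vectors $p_x=(x-o,h)$, $x\in J$. Let $\Sigma$ be the set of unit vectors $\omega=(v,\zeta)$ in the convex cone they generate. By Lemma 2.1(b),
$$\mathcal S_J=\{v+\zeta e:\ (v,\zeta)\in\Sigma,\ e\in\mathcal E\},\qquad y(v+\zeta e)=o-he.$$
In these coordinates $\mu$ is a constant multiple of $\zeta^m\,d\mathcal H^j(\omega)\,d\mathcal H^m(e)$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. On $\mathcal S_J$ the map $\mathcal D(u)=u+o-he$ agrees with the gradient of the function $\|u\|+(o,u)-h\|\Pi u\|$. Taking the Laplacian of this function, we get
$$\sum_i d_i=n-1-\frac{mh}{\zeta}\quad\text{almost everywhere on }\mathcal S_J.$$
Moreover,
$$s(u,\mathcal M)-s(u,\mathcal D)\ge\max_{x\in J}(x-y(u),u)-1=\max_{x\in J}(p_x,\omega)-1.$$
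Since $\chi(y(u))$ depends only on $e$, it suffices to prove that
$$\int_\Sigma\Big((n-1)\max_{x\in J}(p_x,\omega)-\frac{mh}\zeta-1\Big)\zeta^m\,d\mathcal H^j(\omega)\ge0.\tag{7}$$

*Step 2: reduction to arcs.* Split $\Sigma$ into the cells $\Sigma_x$ on which the maximum in (7) is attained at $x$. The cells overlap in null sets. Each $\Sigma_x$ is compact and spherically convex, and it contains $p_x$. In polar coordinates centered at $p_x$ it is therefore a union of arcs
$$\omega(t)=p_x\cos t+\xi\sin t,\qquad0\le t\le\theta=\theta(\xi),$$
with Jacobian $\sin^{j-1}t$.

Fix such an arc with $\theta>0$. Along it $\zeta=h\,a(t)$, where $a(t)=\cos t+b\sin t>0$ for some constant $b$. The vector $\omega(t)/a(t)$ lies in the cone and has last coordinate $h$, so it is a convex combination of the vectors $p_{x'}$, $x'\in J$. Taking its inner product with $\omega(t)\in\Sigma_x$ gives $1/a(t)\le\cos t$. Hence $\theta<\pi/2$ and
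$$a'(t)\sin t=a(t)\cos t-1\ge0.\tag{8}$$

*Step 3: the estimate on one arc.* Put $W(t)=a(t)^m\sin^{j-1}t$. By the equality in (8) and $j+m=n-1$,
$$\big(W(t)\sin t\big)'=\Big((n-1)\cos t-\frac m{a(t)}\Big)W(t).$$
Up to the factor $h^m$, the contribution of the arc to (7) is therefore
$$W(\theta)\sin\theta-\int_0^\theta W(t)\,dt.\tag{9}$$

The function $W$ is a product of $n-2$ factors, each equal to $a$ or to $\sin$. Each factor $f$ satisfies $f''=-f$, and $f'(\theta)\ge0$ by (8) and $\theta<\pi/2$. Hence for $0\le t\le\theta$
$$0\le f(t)=f(\theta)\cos(\theta-t)-f'(\theta)\sin(\theta-t)\le f(\theta)\cos(\theta-t).$$
Since $n\ge3$, there is at least one factor, so $W(t)\le W(\theta)\cos(\theta-t)$. Integration shows that (9) is nonnegative. □

In the plane there are no other radii to provide the compensation. An exact identity takes its place.

**Lemma 2.3.** *Let $n=2$ and $\lambda>R_0$. Every component $I$ of $\mathcal F_\lambda$ is an open arc of length less than $\pi$, and*
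$$\int_Iu\,d\sigma(u)=\lambda\int_Iu\,d\mu(u).\tag{10}$$

**Proof.** Take $u\in\mathcal F_\lambda$ and put $y=y(u)$. By Lemma 2.1(b) and (c), $u$ lies in an open arc $I$ of length less than $\pi$ which misses $T(y)$ and has both ends in $T(y)$. The map $y(\cdot)$ is constant on the closure of $I$. So $I\subset\mathcal F_\lambda$, while the ends of $I$ are not in $\mathcal F_\lambda$. Thus $I$ is a component.

As a function of the polar angle, $w=s(\cdot,\mathcal M)-s(\cdot,\mathcal D)$ vanishes together with its derivative at both ends of $I$. On $I$ the distribution $w''+w$ is the measure $\sigma-\lambda\mu$. Two integrations by parts against $\cos$ and $\sin$ give (10). □

**Theorem 2.4.** *Put $c_2=\pi/2$ and $c_n=1$ for $n\ge3$. For every convex compact set $\mathcal M\subset\mathbb R^n$,*
$$\lambda\mu(\mathcal F_\lambda)\le c_n\,\sigma(\mathcal F_\lambda)\qquad\text{for all }\lambda>0,\tag{11}$$
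$$\sigma(\mathcal F_\lambda)\le(n-1)\,\lambda\mu(\mathcal F_\lambda)\qquad\text{for all }\lambda>R_0.\tag{12}$$

**Proof.** Inequality (12) follows from (5), because $\mathcal M\subset\mathcal D$ and the radii of $\mathcal D$ do not exceed $\lambda$.

Let $n=2$ and $\lambda>R_0$. For a component $I$ of length $2\theta$, take the inner product of (10) with the midpoint of $I$. This gives
$$\sigma(I)\ge\frac{\sin\theta}\theta\,\lambda\mu(I)\ge\frac2\pi\,\lambda\mu(I).$$
Summation over the components yields (11).

Let $n\ge3$. Take increasing finite sets $\mathcal X_k\subset\mathcal M$ whose union is dense in $\mathcal M$, and put $\mathcal M_k=\operatorname{co}\mathcal X_k$. All but countably many $\lambda>R_0$ have the following two properties:

- $\mu\{R=\lambda\}=0$;
- no subset $J$ of any $\mathcal X_k$ lies on a sphere of radius $\lambda$ with center in $\operatorname{aff}J$.

Fix such a $\lambda$ and rescale so that $\lambda=1$. We mark the objects associated with $\mathcal M_k$ by the index $k$.

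The sets $\mathcal C_k$ decrease to $\mathcal C$. By Lemma 2.1(a), $\mathcal D_k\to\mathcal D$ and $y_k\to y$ pointwise. The latter convergence is uniform by Proposition 1.1. By Lemma 2.1(a) and Proposition 1.4(2), the functions $\sum d_i$ and $\prod(1-d_i)$ are the densities of $\sigma_1(\mathcal D,\cdot)$ and $\sigma_{n-1}(-\mathcal C,\cdot)$. Hence $\Psi_k\mu\to\Psi\mu$ weakly, and Lemma 2.2 gives (6) for $\mathcal M$ itself.

In other words, the image of $\Psi\mu$ under $y(\cdot)$ is a nonnegative measure. Evaluate it on the $F_\sigma$ set of those $y\in\mathcal C$ for which $T(y)$ has more than one point. By Lemma 2.1(d), the preimage of this set lies between $\mathcal F_1$ and $\{R\ge1\}$, so it differs from $\mathcal F_1$ by a null set. The product $\prod(1-d_i)$ vanishes almost everywhere on it. Since the supporting functions of $\mathcal M$ and $\mathcal D$ agree outside $\mathcal F_1$, formula (5) gives
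$$0\le\int_{\mathcal F_1}\Psi\,d\mu=\sigma(\mathcal F_1)-\mu(\mathcal F_1).$$

In every dimension we now have (11) for a dense set of $\lambda>R_0$. The sets $\mathcal F_{\lambda'}$ increase to $\mathcal F_\lambda$ as $\lambda'\downarrow\lambda$, so (11) holds for all $\lambda\ge R_0$.

If $R(u)=R_0$, then the supporting ball is the Chebyshev ball, which is unique. By Proposition 1.4(4),
$$\sigma=(n-1)R_0\,\mu\quad\text{on the set }\{R=R_0\}.\tag{13}$$
Together with (11) for $\lambda=R_0$, this gives $R_0\le c_n\sigma(\mathcal S)$. This proves (11) for $\lambda<R_0$, where $\mathcal F_\lambda=\mathcal S$. □

The constants $c_n$ are optimal; see Example 4.1.

**Theorem 2.5.** *For every convex compact set $\mathcal M\subset\mathbb R^n$, the measures $\lambda\mu|_{\mathcal F_\lambda}$ converge weakly to $\sigma^s$ as $\lambda\to\infty$. In particular,*
$$\lim_{\lambda\to\infty}\lambda\,\mu\{R>\lambda\}=\sigma^s(\mathcal S).$$

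**Proof.** We may assume that $\mathcal M\subset\mathcal B_{R_0}(0)$. Let $\lambda\ge2R_0$. Then $\mathcal B_{\lambda-R_0}(0)\subset\mathcal C$, so $\mathcal D_\lambda\subset\mathcal B_{R_0}(0)$.

For $u\in\mathcal S$, the point $\big(s(u,\mathcal M)-\sqrt{\lambda^2-R_0^2}\,\big)u$ belongs to $\mathcal C$ by Pythagoras' theorem. Hence
$$0\le s(u,\mathcal D_\lambda)-s(u,\mathcal M)\le\lambda-\sqrt{\lambda^2-R_0^2}.$$
Therefore $\mathcal D_\lambda\to\mathcal M$, and $\sigma_1(\mathcal D_\lambda,\cdot)\to\sigma$ weakly.

By Lemma 2.1(c), $\sigma$ is absolutely continuous outside $\mathcal F_\lambda$. Together with Lemma 2.1(d), this gives
$$\sigma_1(\mathcal D_\lambda,\cdot)=\rho\mu|_{\mathcal S\setminus\mathcal F_\lambda}+\lambda\mu|_{\mathcal F_\lambda}+\nu_\lambda.$$
Here $\nu_\lambda$ is carried by $\mathcal F_\lambda$, and its density is the sum of the $n-2$ smallest radii of $\mathcal D_\lambda$.

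If $n=2$, then $\nu_\lambda=0$. If $n\ge3$, then $\lambda$ times this density does not exceed the second elementary symmetric function of the radii. Thus
$$\lambda\,\nu_\lambda(\mathcal S)\le\sigma_2(\mathcal D_\lambda,\mathcal S)\le\sigma_2(\mathcal B_{R_0}(0),\mathcal S)=\binom{n-1}2R_0^2.$$
So $\nu_\lambda\to0$. By Proposition 1.3, $\rho\mu|_{\mathcal S\setminus\mathcal F_\lambda}\to\rho\mu$. The remaining term therefore tends to $\sigma-\rho\mu=\sigma^s$. □

## 3. Mean values of the supporting radius

**Theorem 3.1.** *Let $n\ge2$ and $1<q<\infty$. If the first area measure of a convex compact set $\mathcal M\subset\mathbb R^n$ is absolutely continuous, then*
$$\|R\|_q\le\frac q{q-1}\,\|r_1+\dots+r_{n-1}\|_q.$$
*For every $n$ and $q$ the constant is the least possible.*

**Proof.** Put $\kappa=q/(q-1)$. We may assume that $\rho\in L^q$.

*The case $n\ge3$.* Let $R_L=\min\{R,L\}$. By (11) and Hölder's inequality,
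$$\int R_L^q\,d\mu=q\int_0^L\lambda^{q-1}\mu(\mathcal F_\lambda)\,d\lambda\le q\int_0^L\lambda^{q-2}\int_{\mathcal F_\lambda}\rho\,d\mu\,d\lambda=\kappa\int\rho R_L^{q-1}d\mu\le\kappa\|\rho\|_q\|R_L\|_q^{q-1}.$$
Divide by $\|R_L\|_q^{q-1}$ and let $L\to\infty$.

*The case $n=2$.* In this part we integrate with respect to the polar angle $\varphi$ and write $|E|$ for the length of a set $E$. For $\lambda>R_0$ put
$$\Phi(\lambda)=\lambda^q\sum_I\sin|I|,$$
where $I$ runs over the components of $\mathcal F_\lambda$.

Write a component as $I=(-\theta,\theta)$. By (10), $\lambda$ is the mean of $\rho$ on $I$ with weight $\cos\varphi$. Jensen's inequality gives $2\lambda^q\sin\theta\le\int_I\rho^q\,d\varphi$. Therefore
$$0\le\Phi(\lambda)\le\int_{\mathcal F_\lambda}\rho^q\,d\varphi.\tag{14}$$

We claim that for $R_0<a<b$
$$\int_{\{a<R\le b\}}\big((\kappa\rho)^q-R^q\big)\,d\varphi\ge\kappa\big(\Phi(a)-\Phi(b)\big).\tag{15}$$
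The proof uses the elementary inequality
$$(\kappa x)^q-1\ge\kappa(2z-1)-q\kappa z(1-x),\qquad x\ge0,\quad0\le z\le1.\tag{16}$$
It is affine in $z$, so it suffices to check the endpoints. For $z=0$ it holds because $\kappa>1$. For $z=1$ it is the tangent line inequality $(\kappa x)^q-1\ge q(\kappa x-1)$.

Let $a\le\lambda<\lambda'\le b$ and $\delta=\lambda'-\lambda$. Take a component $I=(-\theta,\theta)$ of $\mathcal F_\lambda$, and let $I_k$ be the components of $\mathcal F_{\lambda'}$ contained in it. Put
$$E=I\setminus\bigcup_k I_k,\qquad 2\theta'=\sum_k|I_k|,$$
so that $|E|=2(\theta-\theta')$. Applying (10) to each $I_k$ and then to $I$, we find
$$\int_E(\lambda'-\rho)\cos\varphi\,d\varphi=\int_I(\lambda'-\rho)\cos\varphi\,d\varphi=2\delta\sin\theta.$$

Put $z=\cos\theta'\cos\varphi$. This function decreases in $|\varphi|$, so
$$\int_E(2z-1)\,d\varphi\ge2\int_{\theta'}^\theta(2\cos^2\varphi-1)\,d\varphi=\sin2\theta-\sin2\theta'\ge\sin|I|-\sum_k\sin|I_k|.$$
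Use (16) with this $z$ and with $x=\rho/\lambda'$. Since $R\le\lambda'$ on $E$, we obtain
$$\int_E\big((\kappa\rho)^q-R^q\big)\,d\varphi\ge\kappa(\lambda')^q\Big(\sin|I|-\sum_k\sin|I_k|\Big)-2q\kappa(\lambda')^{q-1}\delta\sin\theta\cos\theta'.$$

Let $C$ denote constants depending only on $a$, $b$ and $q$. We have
$$2\sin\theta\cos\theta'\le\sin|I|+|E|,\qquad(\lambda')^q-q(\lambda')^{q-1}\delta\ge\lambda^q-C\delta^2.$$
Hence the integral over $E$ is at least
$$\kappa\Big(\lambda^q\sin|I|-(\lambda')^q\sum_k\sin|I_k|\Big)-C\delta^2|I|-C\delta|E|.$$
Sum over all components $I$, and then over a partition of $[a,b]$ into intervals of equal length $\delta$. The main terms telescope. The sets $E$ are pairwise disjoint, so the total error is $O(\delta)$. Letting $\delta\to0$ proves (15).

Combine (14) with (15) and let $a\downarrow R_0$. By (13), $\rho=R$ almost everywhere on $\{R=R_0\}$, so this set can be added to the domain of integration. Thus
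$$\int_{\{R\le b\}}R^q\,d\varphi\le\kappa^q\int_{\{R\le b\}}\rho^q\,d\varphi+\kappa\int_{\mathcal F_b}\rho^q\,d\varphi\le\kappa^q\int\rho^q\,d\varphi.$$
Since $R$ is finite almost everywhere, it remains to let $b\to\infty$.

*Optimality.* Let $n\ge2$ and $2-1/q<\beta<2$. Consider the set with supporting function
$$s(p)=\Big(\sum_i|p_i|^\beta\Big)^{1/\beta}.$$
This function belongs to $W^{2,1}_{\rm loc}(\mathbb R^n\setminus\{0\})$, so $\sigma^s=0$. Put $g_i=s^{1-\beta}|p_i|^{\beta-2}$ and $g=\max_i g_i$. Differentiation gives
$$\mathcal M(p)_i=g_ip_i,\qquad\rho=\Delta s\le(\beta-1)\sum_ig_i.$$
In (1), take $z$ to be the reflection of $\mathcal M(p)$ in the $i$-th coordinate hyperplane. This yields $R\ge g_i$, and hence $R\ge g$.

Next, $\sum g_i\le g+\sum_{i<k}\sqrt{g_ig_k}$. On $\mathcal S$ we have $1\le s\le\sqrt n$, so $(g_ig_k)^{q/2}\le|p_ip_k|^{-1/2}$, which is integrable. Consequently
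$$\|\rho\|_q\le(\beta-1)\|g\|_q+C,$$
with $C$ independent of $\beta$. The norm $\|g\|_q$ is finite and tends to infinity as $\beta\downarrow2-1/q$. Therefore
$$\liminf_{\beta\downarrow2-1/q}\frac{\|R\|_q}{\|\rho\|_q}\ge\frac1{1-1/q}=\kappa.\qquad\square$$

The assumption $\sigma^s=0$ is necessary even for the integrability of $R$.

**Theorem 3.2.** *Let $\mathcal M\subset\mathbb R^n$ be a convex compact set.*

1. *For $1<q<\infty$, $R\in L^q$ if and only if $\sigma^s=0$ and $\rho\in L^q$.*
2. *$R\in L^1$ if and only if $\sigma^s=0$ and $\int\rho\log^+\!\rho\,d\mu<\infty$.*

**Proof.** If $R\in L^1$, then $\lambda\mu(\mathcal F_\lambda)\to0$, so $\sigma^s=0$ by Theorem 2.5. The first item now follows from (2) and Theorem 3.1.

Let $\sigma^s=0$ and $\lambda>R_0$. Since $c_n\le2$, inequality (11) gives
$$\lambda\mu(\mathcal F_\lambda)\le\frac\lambda2\,\mu(\mathcal F_\lambda)+2\int_{\{\rho>\lambda/4\}}\rho\,d\mu.$$
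Together with (2) and (12), this yields
$$\frac1{(n-1)\lambda}\int_{\{\rho>(n-1)\lambda\}}\rho\,d\mu\ \le\ \mu(\mathcal F_\lambda)\ \le\ \frac4\lambda\int_{\{\rho>\lambda/4\}}\rho\,d\mu.$$
Integration over $\lambda\in(R_0,\infty)$ proves the second item. □

For $n=2$, the limit $q\to\infty$ in Theorem 3.1 is exactly Blaschke's theorem. For $n\ge3$ it has the sum of the radii in place of the largest one. The next estimate recovers Blaschke's theorem in these dimensions too. We do not claim that its constant is optimal, but Example 4.2 shows that it must depend on $n$.

**Proposition 3.3.** *Let $n\ge3$, $1<q<\infty$ and $\sigma^s=0$. Then, with $C_n$ depending only on $n$,*
$$\|R\|_q\le\big(C_n\,q^{\,n/2-1}\big)^{1/q}\,\frac q{q-1}\,\|r_{\max}\|_q.$$

**Proof.** The distributional Hessian of $s(\cdot,\mathcal M)$ is a nonnegative matrix measure with absolutely continuous trace, so it is absolutely continuous. Hence averaging $s(\cdot,\mathcal M)$ over rotations with a smooth probability kernel does not increase $\|r_{\max}\|_q$. By lower semicontinuity of $R$ and Fatou's lemma, we may assume that the supporting function is smooth.

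Fix $\varepsilon\in(0,1)$ and $\lambda>0$, and put $g=(r_{\max}-(1-\varepsilon)\lambda)_+$. Let $p\in\mathcal F_\lambda$. Some point of $\mathcal M$ lies outside $\mathcal B_\lambda(\mathcal M(p)-\lambda p)$. The segment joining it to $\mathcal M(p)$ meets the boundary of this ball at a second point
$$\mathcal M(p)+\lambda(u_0-p)\in\mathcal M,\qquad u_0=p\cos t+\xi_0\sin t,$$
where $0<t\le\pi$ and $\xi_0\perp p$ is a unit vector.

For a unit vector $\xi\perp p$ put $u(\tau)=p\cos\tau+\xi\sin\tau$ and
$$f(\tau)=s(u(\tau),\mathcal M)-(\mathcal M(p),u(\tau)).$$
Then $f(0)=f'(0)=0$ and $f''+f\le r_{\max}(u(\tau))$. Integration against $\sin(t-\tau)$ gives
$$f(t)\le(1-\varepsilon)\lambda(1-\cos t)+t\int_0^tg(u(\tau))\,d\tau.$$
If $(\xi,\xi_0)\ge1-\varepsilon/4$, then also
$$f(t)\ge\lambda(u_0-p,u(t))\ge(1-\varepsilon/2)\,\lambda(1-\cos t).$$
So $t^{-1}\int_0^tg(u(\tau))\,d\tau\ge\varepsilon\lambda/\pi^2$ for a set of vectors $\xi$ of normalized measure at least $c\,\varepsilon^{(n-2)/2}$, where $c=c(n)>0$.

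Average over $\xi$, and split the range of $\tau$ into dyadic intervals near $0$ and near $\pi$. We obtain
$$g^*(p)+g^*(-p)\ge c'\varepsilon^{n/2}\lambda,$$
where $c'=c'(n)>0$ and $g^*$ is the Hardy–Littlewood maximal function on $\mathcal S$. Its weak type $(1,1)$ inequality gives
$$\mu(\mathcal F_\lambda)\le C_n\varepsilon^{-n/2}\lambda^{-1}\int\big(r_{\max}-(1-\varepsilon)\lambda\big)_+\,d\mu.$$
Take $\varepsilon=1/q$, multiply by $q\lambda^{q-1}$ and integrate over $\lambda>0$. □

## 4. Some examples and applications

**Example 4.1.** Let $\mathcal M=[-e,e]$ with $\|e\|=1$. By (1), $R(p)=1/|(p,e)|$. The measure $\sigma$ is carried by $e^\perp$ and has mass $(n-1)\int|(p,e)|\,d\mu$.

For $n=2$ this mass is $2/\pi$, while $\mu(\mathcal F_1)=1$. So (4) fails in the plane, and $c_2=\pi/2$ is optimal. For $n=3$ both sides of (4) equal $1$ for every $\lambda\ge1$.

For any polytope $\sigma=\sigma^s$, and by Theorem 2.5 the ratio of the two sides of (4) tends to $1$ as $\lambda\to\infty$. Thus $c_n=1$ is optimal for all $n\ge3$.

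**Example 4.2.** Fix $L>1$. Take a planar convex compact set which is symmetric about both axes, contains the points $(\pm L,0)$, and has a smooth supporting function equal to $1$ at unit vectors near $(0,\pm1)$. Rotate it about the first axis in $\mathbb R^n$, $n\ge3$.

Then $r_{\max}$ is a bounded function of $p_1$ which does not depend on $n$ and equals $1$ for small $|p_1|$. Hence $\|r_{\max}\|_q\to1$ as $n\to\infty$, while $R\ge R_0\ge L$ everywhere. So for finite $q$, the sum in Theorem 3.1 cannot be replaced by the largest radius with a constant independent of the dimension.

**Example 4.3.** Fix $r>0$. For almost every $p\in\mathcal S$ the point $x_p=\mathcal M(p)+rp$ is defined. Let $P_{\mathcal M}$ be the metric projection onto $\mathcal M$, and let $\ell(p)\le1$ be the least constant such that
$$\|P_{\mathcal M}x_p-P_{\mathcal M}x\|\le\ell(p)\,\|x_p-x\|$$
for all $x$ at distance at least $r$ from $\mathcal M$. Theorems 2.1 and 2.2 of [5] give
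$$\frac{R(p)}r\le\frac{\ell(p)}{1-\ell(p)}\le\frac{2R(p)}r.$$
By Theorem 3.2, the condition number $(1-\ell)^{-1}$ has finite mean exactly when $\sigma^s=0$ and $\rho\in L\log L$. If $\sigma^s=0$ and $1<q<\infty$, then Theorem 3.1 gives
$$\big\|(1-\ell)^{-1}\big\|_q\le1+\frac{2q}{(q-1)\,r}\,\|\rho\|_q.$$

**Example 4.4.** Let $n\ge3$, and let $A$ be a matrix and $b$ a vector such that $b,Ab,\dots,A^{n-1}b$ are linearly independent. For $t>0$ consider the reachable set
$$\mathcal M=\int_0^te^{A\tau}[-b,b]\,d\tau.$$
The set $\mathcal R_t$ from [5, Section 3], which is not strongly convex [6], is of this form. We show that
$$\mu(\mathcal F_\lambda)\asymp\lambda^{-2}\qquad\text{as }\lambda\to\infty,\tag{17}$$
whereas Proposition 1.3 gives $O(\lambda^{-1})$. In particular, $R\in L^q$ exactly for $q<2$.

Put $\gamma(\tau)=e^{A\tau}b$, so that $s(p,\mathcal M)=\int_0^t|(p,\gamma(\tau))|\,d\tau$. Let $Z(p)$ be the set of zeros of $(p,\gamma(\cdot))$ on $[0,t]$. Its cardinality is bounded uniformly in $p\in\mathcal S$. Otherwise compactness and Rolle's theorem would give $p\in\mathcal S$ and $\tau$ with $(p,A^k\gamma(\tau))=0$ for all $k<n$, which is impossible.

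By Proposition 1.4(3),
$$\mathcal H^{n-1}(\mathcal S)\,\sigma=2\int_0^t\|\gamma(\tau)\|\;\mathcal H^{n-2}|_{\mathcal S\cap\gamma(\tau)^\perp}\,d\tau.$$
For Borel functions $g\ge0$, the area formula gives
$$\int_{\mathcal S}\sum_{\tau\in Z(p)}g(\tau,p)\,d\mathcal H^{n-1}(p)=\int_0^t\!\int_{\mathcal S\cap\gamma(\tau)^\perp}g(\tau,p)\,\frac{|(p,\gamma'(\tau))|}{\|\gamma(\tau)\|}\,d\mathcal H^{n-2}(p)\,d\tau.\tag{18}$$
The vectors $\gamma(\tau)$ and $\gamma'(\tau)$ are linearly independent, so $(p,\gamma'(\tau))\ne0$ almost everywhere on $\mathcal S\cap\gamma(\tau)^\perp$. The last two formulas therefore show that $\sigma^s=0$ and
$$\rho(p)=2\sum_{\tau\in Z(p)}\frac{\|\gamma(\tau)\|^2}{|(p,\gamma'(\tau))|}\quad\text{almost everywhere}.$$

Apply (18) to the indicator of the set $\{|(p,\gamma'(\tau))|<\varepsilon\}$. Since $n\ge3$, the right-hand side is of exact order $\varepsilon^2$ as $\varepsilon\to0$. The number of zeros is bounded, so $\mu\{\rho>\lambda\}\asymp\lambda^{-2}$. By (2), this gives the lower bound in (17).

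It also gives $\int_E\rho\,d\mu\le C\mu(E)^{1/2}$ for every Borel set $E$. Then (4) yields $\lambda\mu(\mathcal F_\lambda)\le C\mu(\mathcal F_\lambda)^{1/2}$, which is the upper bound in (17).
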